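# Chi-square inference under singular restrictions, with efficient tests of multi-horizon causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a VAR($p$), non-causality at horizon $h$ consists of $p$ polynomial restrictions whose Jacobian can lose rank. Tests are therefore built on multi-horizon projections, which are regular but inefficient and which limit the horizon. We show that this price need not be paid. Add an independent imaginary error to the VAR estimate, and measure the distance to the complex solutions of the restrictions, with weight $\lambda$ on the imaginary part. For a Gaussian estimate and any $k$ analytic restrictions, the upper tail of this statistic is bounded by that of $\chi^2_k+\lambda\tilde\chi^2_k$. The bound is sharp and holds in finite samples. It does not depend on singularities, curvature, degree or the number of parameters. The resulting causality test is uniformly valid over all horizons and, with lag augmentation, over non-explosive VARs of any integration order. In stable VARs it attains the local power of the recursive Wald test as $\lambda\to0$. It also detects weak causal chains and long-horizon causality against which the two-stage projection test has only trivial power.

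**Keywords:** multi-horizon causality; generalized impulse response; singular restrictions; uniform inference.

**JEL classification:** C12; C15; C32.

## 1. Introduction

A variable can be useless for predicting another one period ahead and still help at a longer horizon, through a third variable. Dufour and Renault (1998) showed that non-causality at a given horizon is equivalent to the vanishing of certain *generalized impulse responses* (GIRs). These are polynomials in the VAR coefficients.

The recursive method plugs the estimated coefficients into those polynomials. It is efficient, but its Wald statistic loses the chi-square limit where the Jacobian is rank deficient, and this happens at processes as simple as white noise. Dufour, Pelletier and Renault (2006) turned to direct projections for that reason. Dufour and Wang (2024) improve on them with a two-stage estimator that uses VAR residuals as instruments. Their estimator is still less precise than the recursive one, and their theory restricts the horizon more severely as persistence increases.

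This paper asks whether the efficient estimator can be used with essentially the usual critical value, at every parameter value and every horizon. It can, and the solution applies to analytic restrictions in general. There are three contributions.

First, we prove a finite-sample inequality that plays the role of Wilks's theorem without its rank condition (Proposition 3.1). For a Gaussian estimate, a complex version of the minimum distance statistic has its largest upper tail when the hypothesis is linear. Only the number of restrictions enters the critical value.

Second, we obtain causality tests and GIR confidence sets that are valid uniformly over $h=1,2,\dots$, with no relation between $h$ and the sample size (Proposition 4.3). With lag augmentation, they cover unit roots of any order and frequency and arbitrary cointegration.

Third, we study power. At regular points, the loss relative to the recursive Wald test vanishes with $\lambda$. Causal chains are detected at the rate $T^{-1/2}$ per link. In the Gaussian model, the confidence intervals have optimal length up to constants that do not depend on the number of parameters (Propositions 5.1–5.3).

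*Relevant Literature*–Singular restrictions are studied by Lütkepohl and Burda (1997), Benkwitz, Lütkepohl and Neumann (2000), Drton (2009), and Dufour, Renault and Zinde-Walsh (2013). The first of these papers regularizes the Wald test by adding real noise to the estimated restrictions. Inoue and Kilian (2020) obtain uniform inference for recursive impulse responses under a rank condition. Montiel Olea and Plagborg-Møller (2021) avoid that condition by using projections. Guo, Wang and Xu (2026) develop uniform inference for overidentified projections at a fixed horizon.

Two general bounds for distance statistics are known. The projection bound uses as many degrees of freedom as there are parameters (Dufour, 1989). Andrews and Mikusheva (2016) improve it using the curvature of the null set, but their bound returns to the projection bound when curvature is unbounded. Guggenberger, Kleibergen, Mavroeidis and Chen (2012) obtain the regular degrees of freedom for a rank hypothesis with Kronecker covariance. To our knowledge, no earlier test for general analytic hypotheses has a finite-sample critical value that depends only on the number of restrictions.

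Two ideas are borrowed. Imaginary Gaussian noise is used for unbiased estimation by Stefanski (1989). Klartag (2018), using the stochastic localization of Eldan (2013), proves that neighbourhoods of the zero set of a holomorphic map through the origin have at least the Gaussian measure of neighbourhoods of a linear subspace. For such zero sets, the case $\lambda=1$ of our inequality follows from his theorem, and the reduction to low-rank Gaussians is his. We prove that reduction by a short maximum principle that covers arbitrary analytic sets. We then treat $\lambda<1$, which brings the degrees of freedom down from $2k$ towards $k$.

*Outline*–Section 2 describes the model and existing methods. Section 3 defines the statistic and gives the finite-sample bound. Section 4 contains the uniform asymptotic results, and Section 5 the efficiency comparisons. Section 6 concludes. Lemmas and proofs are in the appendices.

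## 2. Framework

### 2.1. Model and parameter space

Let $y_t\in\mathbb R^K$ satisfy
$$y_t=\Phi_1y_{t-1}+\cdots+\Phi_py_{t-p}+u_t,\qquad t=1,\dots,T,$$
with $y_t=0$ for $t\le0$. Put $\phi=\operatorname{vec}[\Phi_1,\dots,\Phi_p]\in\mathbb R^n$, where $n=K^2p$. Let $A$ be the companion matrix and $x_t=(y_t',\dots,y_{t-p+1}')'$.

**Definition 2.1.** For $M<\infty$ and $\epsilon\in[0,1)$, $\mathcal B(M,\epsilon)$ is the set of $\phi$ with $|\phi|\le M$ for which $A$ has spectral radius at most $1-\epsilon$.

The set $\mathcal B(M,0)$ does not restrict the location or multiplicity of unit roots.

**Assumption 2.1.** The process $u_t$ is a strictly stationary, ergodic martingale difference sequence whose law does not depend on $\phi$ or $T$. It satisfies $E|u_t|^8<\infty$, and its conditional covariance matrix is bounded below by a positive multiple of $I_K$.

The GIRs $[\Phi_1^{(h)},\dots,\Phi_p^{(h)}]$ form the first block row of $A^h$. The hypothesis that $y_2$ does not cause $y_1$ at horizon $h$ is
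$$f_h(\phi):=\big(\Phi^{(h)}_{12,1},\dots,\Phi^{(h)}_{12,p}\big)'=0. \tag{2.1}$$
Each component of $f_h$ is a polynomial of degree at most $h$, so $f_h$ is defined on all of $\mathbb C^n$.

### 2.2. Existing methods

Projection methods estimate $f_h(\phi)$ directly, with an error of order $T^{-1/2}$ in stable models. They make no use of the fact that $f_h$ may be very insensitive to $\phi$.

Recursive methods start from an estimate $\hat\phi$ with estimated covariance $\hat\Omega/T$. One can avoid inverting a Jacobian by using the real distance statistic
$$D^{\mathbb R}=T\min_{a\in\mathbb R^n:\ f_h(a)=0}(\hat\phi-a)'\hat\Omega^{-1}(\hat\phi-a),$$
which is the likelihood ratio statistic when $\hat\phi$ is Gaussian with known covariance. This alone does not restore the $\chi^2_p$ bound.

**Lemma 2.1 (Failure of the real distance test).** *Let $K=3$, $p=1$, $h=3$, and let $u_t$ be i.i.d. $N(0,I_3)$. Let the $(2,1)$ entry of $\Phi_1$ equal one and all other entries equal zero. Then (2.1) holds and, for least squares with a consistent $\hat\Omega$,*
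$$D^{\mathbb R}\xrightarrow{d}\xi_0^2+\mathbb 1\{\xi_1\xi_2\xi_3>0\}\min(\xi_1^2,\xi_2^2,\xi_3^2),$$
*where the $\xi_j$ are independent standard normal variables.*

The proof is in Appendix B.1. The excess over $\chi^2_1$ is small in this example. For general restrictions it can be arbitrarily large, as Remark 1 below shows.

## 3. Test statistic and finite-sample inference

### 3.1. The complex distance statistic

A closed set $V\subset\mathbb C^n$ is *analytic* if it is locally the common zero set of finitely many holomorphic functions.

**Definition 3.1.** For $1\le k\le n$, $\mathcal V_k$ is the class of closed analytic sets in $\mathbb C^n$ whose complex dimension is at least $n-k$ at each of their points.

The common zero set of any $k$ entire functions belongs to $\mathcal V_k$, whatever the rank of their Jacobian. In particular,
$$V_h=\{a\in\mathbb C^n:f_h(a)=0\}\in\mathcal V_p.$$

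Fix $\lambda\in(0,1]$ and write $|w|_\lambda^2=|\operatorname{Re}w|^2+\lambda|\operatorname{Im}w|^2$. Draw $\eta\sim N(0,I_n)$ independently of the data. To test $\phi\in V$, define
$$\hat z=\hat\phi+iT^{-1/2}\hat\Omega^{1/2}\eta,\qquad D_\lambda(V)=T\min_{a\in V}\big|\hat\Omega^{-1/2}(\hat z-a)\big|_\lambda^2. \tag{3.1}$$
Set $D_\lambda(V)=0$ if $\hat\Omega$ is singular. The statistic depends on the restrictions only through their complex solution set.

### 3.2. A finite-sample bound

Let $\chi^2_k$ and $\tilde\chi^2_k$ be independent chi-square variables. The following is the main result.

**Proposition 3.1.** *Suppose $\hat\phi\sim N(\phi,\Omega/T)$, where $\hat\Omega=\Omega$ is known and positive definite. For every $n$, every $V\in\mathcal V_k$ containing $\phi$, and every $\lambda\in(0,1]$,*
$$P\big(D_\lambda(V)>t\big)\le P\big(\chi^2_k+\lambda\tilde\chi^2_k>t\big)\qquad\text{for all }t\ge(1+\lambda)(k+2). \tag{3.2}$$
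*If $\lambda=1$, the inequality holds for all $t$. Equality holds when $V$ is defined by $k$ linearly independent real affine restrictions.*

The proof is in Appendix B.4, and its idea is as follows. Suppose a complex Gaussian is centred on $V$ and its covariance has rank above $k$. Then its support meets $V$ in at least a complex curve. On a small loop in that curve, a random displacement has mean exactly zero, by the mean value property. It can therefore replace a little of the Gaussian noise while the centre stays on $V$. This can be continued until only $k$ complex dimensions of noise remain. On a real curve the displacement would generally have a bias caused by curvature.

The test rejects when $D_\lambda(V)$ exceeds
$$c_\alpha(k,\lambda)=\max\big\{(1-\alpha)\text{-quantile of }\chi^2_k+\lambda\tilde\chi^2_k,\ \ (1+\lambda)(k+2)\big\}.$$
As $\lambda\to0$, this tends to the usual value $\chi^2_{k,1-\alpha}$ whenever that value is at least $k+2$. At the 5% level, for example, $3.84>3$ for $k=1$ and $21.0>14$ for $k=12$.

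In the application of Dufour and Wang (2024), $K=5$ and $p=12$, so $n=300$. The projection bound gives a 5% critical value of 341.4. Ours is 36.4 at $\lambda=1$ and tends to 21.0 as $\lambda\to0$.

Remarks:

1. *Both ingredients are needed.* Take the single restriction $\sum_ja_j^2=0$ at $\phi=0$, with $\Omega=I$ and $n\ge2$. The real distance statistic is $\chi^2_n$. The Euclidean distance statistic for the complex solutions, without imaginary noise, is $\chi^2_n/2$. With the noise, $D_1$ is stochastically smaller than $\chi^2_2$ for every $n$.

2. *Other hypotheses.* The $r_1\times r_2$ matrices of rank at most $r<\min(r_1,r_2)$ form a set in $\mathcal V_k$ with $k=(r_1-r)(r_2-r)$. Rank can thus be tested with the regular degrees of freedom under any positive definite covariance. Likewise, the closure of the image of a polynomial map into $\mathbb C^n$ with generic Jacobian rank $r<n$ lies in $\mathcal V_{n-r}$. This covers polynomial minimum distance models with weakly identified nuisance parameters.

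3. *Randomization can be removed.* Fix $\gamma\in(0,1)$. Reject when the conditional probability over $\eta$ that $D_\lambda>c_{\alpha\gamma}(k,\lambda)$ is at least $\gamma$. By Markov's inequality, this nonrandomized test has level $\alpha$.

## 4. Asymptotic results

### 4.1. General estimates

The square root of $D_\lambda$ is a distance, so it is Lipschitz however complicated $V$ may be. Weak convergence of the estimator therefore gives uniformity over all hypotheses at once. In this section $n$ is fixed.

**Assumption 4.1.** For every sequence of processes in a family $\mathcal P$, with coefficients $\phi_T$, there are nonrandom positive definite matrices $\Omega_T$ such that
$$\sqrt T\,\Omega_T^{-1/2}(\hat\phi-\phi_T)\xrightarrow{d}N(0,I_n),\qquad \Omega_T^{-1/2}\hat\Omega\,\Omega_T^{-1/2}\xrightarrow{p}I_n.$$

**Proposition 4.1.** *Under Assumption 4.1,*
$$\limsup_{T\to\infty}\ \sup_{P\in\mathcal P}\ \sup_{V\in\mathcal V_k:\ \phi(P)\in V}\ \sup_{0<\lambda\le1}P\big(D_\lambda(V)>c_\alpha(k,\lambda)\big)\le\alpha.$$

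The proof is in Appendix B.5.

### 4.2. Uniform inference on multi-horizon causality

We consider two estimators, each with its Eicker–White covariance matrix:

- The least squares (LS) estimator regresses $y_t$ on $x_{t-1}$.
- The lag-augmented (LA) estimator regresses $y_t$ on $(x_{t-1},x_{t-p-1})$ for $2p<t\le T$ and keeps the coefficients on $x_{t-1}$.

Lag augmentation is due to Toda and Yamamoto (1995) and Dolado and Lütkepohl (1996).

**Lemma 4.2.** *Under Assumption 2.1, Assumption 4.1 holds for LS on $\mathcal B(M,\epsilon)$ when $\epsilon>0$, and for LA on $\mathcal B(M,0)$. In both cases $\Omega_T=\Omega(\phi_T)$ for a continuous, positive definite function $\Omega(\cdot)$.*

The proof is in Appendix B.7. Taking $V=V_h$ in Proposition 4.1 gives the next result.

**Proposition 4.3.** *Let Assumption 2.1 hold. Let $\mathcal B=\mathcal B(M,\epsilon)$ with $\epsilon>0$ for LS, or $\mathcal B=\mathcal B(M,0)$ for LA. Then*
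$$\limsup_{T\to\infty}\ \sup_{h\ge1}\ \sup_{\phi\in\mathcal B:\ f_h(\phi)=0}\ \sup_{0<\lambda\le1}P_\phi\big(D_\lambda(V_h)>c_\alpha(p,\lambda)\big)\le\alpha.$$

Remarks:

1. Dufour and Wang (2024) allow $h$ to be a fraction of $T$ in stable models. In the least favourable directions, they require $h^2/T\to0$ for I(1) data and $h^4/T\to0$ for I(2) data. Proposition 4.3 has no horizon condition and no high-level assumption on sample moment matrices.

2. Let $f$ be a single GIR coefficient. Inverting the tests of $f(\phi)=\theta$ gives a confidence set with $k=1$ and the same uniformity.

3. Non-causality at $H$ horizons jointly can be tested with $k=\min(pH,n)$. Redundant restrictions do not affect validity.

## 5. Efficiency comparisons

### 5.1. Regular points

**Proposition 5.1.** *Let Assumption 2.1 hold, use LS, and fix $h$. Let $\phi_0$ be stable, with $f_h(\phi_0)=0$ and Jacobian $J$ of rank $p$, and put $\Omega=\Omega(\phi_0)$. Suppose $\phi_T=\phi_0+\delta/\sqrt T$, $\lambda_T\to\lambda\in[0,1]$ and $T\lambda_T^2\to\infty$. Then*
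$$D_{\lambda_T}(V_h)=W^{RC}+\lambda\tilde\chi^2_p+o_p(1),\qquad W^{RC}=Tf_h(\hat\phi)'(J\Omega J')^{-1}f_h(\hat\phi),$$
*where $\tilde\chi^2_p$ is independent of the data.*

The proof is in Appendix B.8. If $\lambda=0$ and $\chi^2_{p,1-\alpha}\ge p+2$, the test agrees with the ordinary recursive Wald test with probability tending to one. Its null rejection probability then tends to exactly $\alpha$ at regular points. Under i.i.d. Gaussian innovations it has the local power of the likelihood ratio test.

### 5.2. Singular points and long horizons

For a simple eigenvalue of $A$, take the entries of its spectral projector that lie in the first row and in the $p$ columns associated with $y_2$. Call this vector in $\mathbb C^p$ its *loading*.

**Proposition 5.2.** *Let Assumption 2.1 hold and fix $\lambda\in(0,1]$. The rejection probability tends to one in each of the following cases.*

*(i) LS is used, $\phi_T\in\mathcal B(M,\epsilon)$ with $\epsilon>0$, and $\sqrt T|f_{h_T}(\phi_T)|\to\infty$. The horizons $h_T$ are arbitrary.*

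*(ii) $\phi$ is fixed in the parameter space of the chosen estimator. The eigenvalues of $A$ of largest modulus are nonzero and simple, and their loadings are linearly independent. The horizons are arbitrary subject to $h_T\ge h_0$, where $h_0$ depends only on $\phi$.*

*(iii) $p=1$, $h$ is fixed, and $\phi_T=\tau_T\phi_*$, where $f_h(\phi_*)\ne0$, $\tau_T\to0$ and $\sqrt T\tau_T\to\infty$.*

The proof is in Appendix B.9. In stable models the two-stage estimator has an error of exact order $T^{-1/2}$ (Dufour and Wang, 2024, Proposition 5.3(i)). Case (i) therefore covers the alternatives that its test detects consistently.

The other cases go further. In case (ii) with stable $\phi$, the GIRs decay geometrically, so the two-stage test has trivial power beyond a multiple of $\log T$. Case (iii) includes a chain of $h$ links, each of size $\tau_T$. The two-stage test needs $\tau_T\gg T^{-1/(2h)}$, whereas ours needs only $\tau_T\gg T^{-1/2}$.

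### 5.3. Many parameters

The imaginary noise has length of order $\sqrt n$, which might suggest that precision is lost when $n$ is large. The next result shows that the loss is bounded independently of $n$. We work in the standardized Gaussian model $\hat\phi\sim N(\phi,I_n)$. We average over parameter values that differ from an arbitrary centre by about one standard error in each coordinate.

**Proposition 5.3.** *Let $f$ be a nonconstant real polynomial of degree at most $h$. Let $\mathcal C$ be the set of $\theta\in\mathbb R$ for which $D_\lambda(\{f=\theta\})\le c_\alpha(1,\lambda)$. For any $\phi_0\in\mathbb R^n$, draw $\phi\sim N(\phi_0,I_n)$ and put $\sigma^2=\operatorname{Var}f(\phi)$. For every $\varepsilon>0$ there is a constant $C$, depending only on $(h,\lambda,\alpha,\varepsilon)$, such that:*

*(i) $\operatorname{diam}\mathcal C\le C\sigma$ with probability at least $1-\varepsilon$;*

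*(ii) any interval, randomized or not, that covers $f(\phi)$ with probability at least $1-\alpha$ at every $\phi$ has length at least $\sigma/C$ with probability at least $1-\alpha-\varepsilon$.*

The proof is in Appendix B.10. By comparison, the projection interval is too long by a factor of order $\sqrt n$ even when $f$ is linear.

## 6. Conclusion

Singular restrictions do not force a choice between valid and efficient tests of multi-horizon causality. With imaginary noise and complex solutions, linear hypotheses become the least favourable case, and one critical value serves every horizon.

The method has limits. The minimization in (3.1) is nonconvex, and a rejection is justified only by the global minimum or a lower bound on it. We have not studied its computation or its small-sample behaviour by simulation. The gains in Section 5 also rely on the finite-order VAR being correct, whereas projections have some robustness to misspecification (Montiel Olea, Plagborg-Møller, Qian and Wolf, 2024). Finally, lag augmentation gives up superconsistency, so long-horizon intervals can be wide under unit roots. Whether a comparable bound holds for the likelihood itself in that case remains open.

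## A. Appendix: Lemmas

A prime denotes the transpose and a star the conjugate transpose. Let $\xi,\eta$ be independent standard normal vectors. For a Hermitian matrix $S\succeq0$, put $G_S=S^{1/2}(\xi+i\eta)$. Then $EG_SG_S'=0$ and $EG_SG_S^*=2S$. The sum of independent copies of $G_{S_1}$ and $G_{S_2}$ has the law of $G_{S_1+S_2}$.

We use three published results.

- **(F1)** Let $a\in V\in\mathcal V_k$, and let $L$ be a complex affine subspace through $a$ of dimension greater than $k$. Then $V\cap L$ has positive dimension at $a$. It therefore contains the image of a nonconstant holomorphic map $\gamma$, defined on a disc about zero, with $\gamma(0)=a$. These are the intersection dimension inequality and the local parametrization of analytic curves (Chirka, 1989, Chapter 1).
- **(F2)** Self-decomposable laws are unimodal (Yamazato, 1978). They include all sums of independent gamma variables.
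- **(F3)** A real polynomial $g$ of degree at most $h$ in a Gaussian vector, with $Eg^2>0$, satisfies $P\{|g|\le\delta(Eg^2)^{1/2}\}\le C_0h\delta^{1/h}$ for an absolute constant $C_0$ (Carbery and Wright, 2001).

**Lemma A.1 (Maximum principle).** *Let $\phi\in V\in\mathcal V_k$, and let $g:\mathbb C^n\to\mathbb R$ be bounded and uniformly continuous. Then*
$$Eg(\phi+G_I)\le\sup\big\{Eg(a+G_S):\ a\in V,\ 0\preceq S\preceq I,\ \operatorname{rank}S\le k\big\}.$$

For $s\in[0,1]^k$, define
$$Q_s=\sum_{j=1}^k(w_j^+\xi_j^2+w_j^-\eta_j^2),\qquad w_j^\pm=\frac{1+\lambda\pm(1-\lambda)s_j}{2}.$$

**Lemma A.2 (Weighted chi-square variables).**

*(i) If $0\preceq S\preceq I$ and $\operatorname{rank}S\le k$, then $|G_S|_\lambda^2$ is stochastically smaller than $Q_s$ for some $s$.*

*(ii) If $t\ge(1+\lambda)(k+2)$, then $P(Q_s>t)\le P(\chi_k^2+\lambda\tilde\chi_k^2>t)$ for every $s$.*

For the last lemma, let $z_t=(u_t',\dots,u_{t-p+1}')'$. Let $U$, $Z$ and $R$ have rows $u_t'$, $z_{t-1}'$ and $x_{t-p-1}'$, for $2p<t\le T$. Let $P_R$ be the projection on the columns of $R$.

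**Lemma A.3 (Projection on the added lags).** *Under Assumption 2.1, uniformly on $\mathcal B(M,0)$,*
$$\|P_RU\|_F^2+\|P_RZ\|_F^2=O_p(T^{1/4}\log T).$$

## B. Appendix: Proofs

### B.1. Lemma 2.1

Write $A=(a_{jl})$. Expanding the $(1,2)$ entry of $A^3$ gives
$$f_3=a_{21}a_{12}^2+a_{12}\,q(A)+a_{13}a_{32}\operatorname{tr}A,$$
where $q(A)=a_{11}^2+a_{11}a_{22}+a_{22}^2+a_{23}a_{32}+a_{13}a_{31}$. At $A=\Phi_1+\delta/\sqrt T$, the equation $f_3=0$ becomes
$$\sqrt T\,(1+\delta_{21}/\sqrt T)\,\delta_{12}^2+\delta_{12}\,q(\delta)+\delta_{13}\delta_{32}\operatorname{tr}\delta=0.$$
Every finite limit point of real solutions therefore lies in the cone
$$\{\delta:\ \delta_{12}=0,\ \delta_{13}\delta_{32}\operatorname{tr}\delta\le0\}.$$
Conversely, if $\delta_{13}\delta_{32}\operatorname{tr}\delta<0$, the quadratic has a real root $\delta_{12}=O(T^{-1/4})$. Such points are dense in the cone. Hence the distance functions of the rescaled null sets converge locally uniformly to that of the cone.

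The LS estimator has the diagonal asymptotic covariance $\operatorname{diag}(1,1/2,1)\otimes I_3$. After standardization, $\delta_{12}$, $\delta_{13}$, $\delta_{32}$ and $\operatorname{tr}\delta$ are therefore orthonormal coordinates $\xi_0,\dots,\xi_3$. The squared distance to the cone is the stated expression. ∎

### B.2. Lemma A.1

By uniform approximation, we may assume that $g$ has bounded real derivatives up to order three. Put $\mathcal U(a,S)=Eg(a+G_S)$. Its derivatives in $a$ obey the same bounds, uniformly in $S$.

Fix $\varepsilon>0$ and consider
$$\mathcal J(a,S)=\mathcal U(a,S)-\varepsilon\big(|a|^2+3\operatorname{tr}S\big)$$
on the closed set $V\times\{0\preceq S\preceq I\}$. This function is continuous and tends to $-\infty$ as $|a|\to\infty$. It thus attains its maximum at some $(a,S)$. We claim that $\operatorname{rank}S\le k$.

Suppose not. Applying (F1) to $L=a+\operatorname{range}S$ gives a holomorphic map into $V$ of the form
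$$\gamma(\zeta)=a+\sum_{j\ge m}v_j\zeta^j,\qquad m\ge1,\quad v_j\in\operatorname{range}S,\quad v:=v_m\ne0.$$
Rescale $\zeta$ so that $|v|=1$. Let $\zeta$ be uniform on a circle of small radius $\rho$, and put $\Delta=\gamma(\zeta)-a$ and $\tau=\rho^{2m}/2$. Positive powers of $\zeta$ have mean zero, and distinct powers are orthogonal. As $\rho\to0$, it follows that
$$E\Delta=0,\qquad E\Delta\Delta'=0,\qquad E\Delta\Delta^*=2\tau vv^*+o(\tau),\qquad|\Delta|=O(\tau^{1/2}).$$

Since $v\in\operatorname{range}S$, the matrix $S_\tau=S-\tau vv^*$ satisfies $0\preceq S_\tau\preceq I$ for small $\tau$. With $\tilde\Delta=G_{\tau vv^*}$, we have
$$\mathcal U(a,S)=E\,\mathcal U(a+\tilde\Delta,S_\tau).$$
Viewed in $\mathbb R^{2n}$, both $\Delta$ and $\tilde\Delta$ have mean zero. Their covariance matrices differ by $o(\tau)$, and their third absolute moments are $O(\tau^{3/2})$. A second-order Taylor expansion of $\mathcal U(\cdot,S_\tau)$ at $a$ gives
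$$E\,\mathcal U(a+\Delta,S_\tau)=\mathcal U(a,S)+o(\tau).$$
Also, $E|a+\Delta|^2=|a|^2+2\tau+o(\tau)$ and $\operatorname{tr}S_\tau=\operatorname{tr}S-\tau$. Therefore
$$E\,\mathcal J(a+\Delta,S_\tau)=\mathcal J(a,S)+\varepsilon\tau+o(\tau).$$
Since $a+\Delta\in V$, this contradicts maximality and proves the claim.

Finally,
$$\mathcal U(\phi,I)-\varepsilon(|\phi|^2+3n)=\mathcal J(\phi,I)\le\mathcal J(a,S)\le\mathcal U(a,S).$$
The last term is at most the supremum in the lemma. Let $\varepsilon\to0$. ∎

### B.3. Lemma A.2

(i) Let $\mathcal E$ be a complex subspace of dimension $k$ containing the range of $S$. Regard it as a real Euclidean space of dimension $2k$. We have
$$|w|_\lambda^2=\frac{1+\lambda}2|w|^2+\frac{1-\lambda}2\operatorname{Re}(w'w).$$
The real quadratic form $\operatorname{Re}(w'w)$ is bounded in modulus by $|w|^2$. It changes sign under the isometry $w\mapsto iw$ of $\mathcal E$. Its eigenvalues on $\mathcal E$ are thus $\pm s_1,\dots,\pm s_k$, with $s_j\in[0,1]$. The matrix $B$ of $|\cdot|_\lambda^2$ on $\mathcal E$ then has eigenvalues $w_j^\pm$.

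Now regard $S$ as a real symmetric operator on $\mathcal E$. The variable $|G_S|_\lambda^2$ is a weighted sum of independent $\chi^2_1$ variables. Its weights are the eigenvalues of $S^{1/2}BS^{1/2}$, which equal those of $B^{1/2}SB^{1/2}\preceq B$. Each ordered weight is therefore at most the corresponding eigenvalue of $B$.

(ii) The choice $s=(1,\dots,1)$ gives $\chi_k^2+\lambda\tilde\chi_k^2$. It suffices to show that $P(Q_s>t)$ is nondecreasing in each $s_j$. We use a differentiation argument of the kind in Bock, Diaconis, Huffer and Perlman (1987).

Write $w_j^\pm=(1+\lambda)/2\pm x$ with $x\ge0$. Let $F_x$ be the distribution function of $Q_s$ and $\mathcal L_x(\theta)=Ee^{-\theta Q_s}$. Then
$$\partial_x\mathcal L_x(\theta)=4x\theta^2\,\frac{\mathcal L_x(\theta)}{(1+2\theta w_j^+)(1+2\theta w_j^-)}.$$
The fraction is the Laplace transform of
$$Q^\dagger=Q_s+w_j^+\chi^2_2+w_j^-\tilde\chi^2_2,$$
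with independent summands. The density $g_x$ of $Q^\dagger$ vanishes at zero and has a bounded continuous derivative. Since $F_x$ has transform $\mathcal L_x(\theta)/\theta$, uniqueness of Laplace transforms gives
$$F_{x_1}(t)-F_{x_0}(t)=\int_{x_0}^{x_1}4x\,g_x'(t)\,dx.$$
It remains to show that $g_x'(t)\le0$ for $t\ge EQ^\dagger=(1+\lambda)(k+2)$.

List the $2k+4$ weights of the $\chi^2_1$ components of $Q^\dagger$ as $w_l$, and put $\kappa(u)=\frac12\sum_le^{-u/(2w_l)}$. Differentiating the Laplace transform of $Q^\dagger$ in $\theta$ shows that
$$t\,g_x(t)=\int_0^tg_x(t-u)\kappa(u)\,du,\qquad\int_0^\infty\kappa(u)\,du=EQ^\dagger.$$
At a maximizer $t_0$ of $g_x$, this gives $t_0g_x(t_0)\le g_x(t_0)EQ^\dagger$, so $t_0\le EQ^\dagger$. By (F2), $g_x$ is nonincreasing beyond $t_0$. ∎

### B.4. Proposition 3.1

The real matrix $\sqrt T\,\Omega^{-1/2}$ acts complex-linearly on $\mathbb C^n$ and preserves $\mathcal V_k$. We may therefore take $T=1$ and $\Omega=I$, so that $\hat z$ has the law of $\phi+G_I$.

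The function $d(w)=\min_{a\in V}|w-a|_\lambda$ is 1-Lipschitz. Fix $t\ge0$ and $\varepsilon>0$. Let $\psi$ equal zero up to $\sqrt t$, equal one beyond $\sqrt t+\varepsilon$, and be linear in between. For $a\in V$ we have $d(a+G_S)\le|G_S|_\lambda$. Lemma A.1 with $g=\psi\circ d$, followed by Lemma A.2(i), gives
$$P\big(d(\hat z)\ge\sqrt t+\varepsilon\big)\le\sup_sP(Q_s>t).$$
Letting $\varepsilon\to0$, we obtain
$$P\big(D_\lambda(V)>t\big)\le\sup_sP(Q_s>t)\qquad\text{for all }t\ge0. \tag{B.1}$$
Lemma A.2(ii) now gives (3.2). When $\lambda=1$, every $Q_s$ is $\chi^2_{2k}$, so no condition on $t$ is needed.

For real affine restrictions, let $\Pi$ be the rank-$k$ projection on their normal space. Then $D_\lambda=|\Pi\xi|^2+\lambda|\Pi\eta|^2$, which gives equality. ∎

### B.5. Proposition 4.1

Take any sequence $(P_T,V_T,\lambda_T)$ allowed in the suprema, and write $c=c_\alpha(k,\lambda_T)$. These values are bounded and at least 3. Put
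$$B_T=\hat\Omega^{-1/2}\Omega_T^{1/2},\qquad W_T=\sqrt T\,\Omega_T^{-1/2}(\hat z-\phi_T).$$
The singular values of the real matrix $B_T$ tend to one in probability. Given the data, $\operatorname{Im}W_T=B_T^{-1}\eta$ is normal with covariance tending to $I$. Hence $W_T\xrightarrow{d}G_I$.

Let $d_T$ be the $|\cdot|_{\lambda_T}$-distance to $\sqrt T\,\Omega_T^{-1/2}(V_T-\phi_T)$. This set is nonrandom, belongs to $\mathcal V_k$ and contains zero. We have
$$D_{\lambda_T}(V_T)^{1/2}\le\|B_T\|\,d_T(W_T).$$
Every $d_T$ is 1-Lipschitz, and weak convergence is uniform over functions with a common bound and a common Lipschitz constant. For small fixed $\varepsilon>0$, (B.1) therefore gives
$$\begin{aligned}P_T\big(D_{\lambda_T}(V_T)>c\big)&\le P\big(d_T(G_I)>\sqrt c-\varepsilon\big)+o(1)\\&\le\sup_sP\big(Q_s>c-2\varepsilon\sqrt c\big)+o(1).\end{aligned}$$
Each $Q_s$ contains an independent summand $w_1^+\xi_1^2$ with $w_1^+\ge1/2$. It thus falls in an interval of length $\ell$ with probability at most $P(\xi_1^2\le2\ell)$. By Lemma A.2(ii), the last supremum is at most $\alpha+P(\xi_1^2\le4\varepsilon\sqrt c)$. Let $T\to\infty$ and then $\varepsilon\to0$. ∎

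### B.6. Lemma A.3

We adapt the recursion of Lai and Wei (1982). Let $r_t=x_{t-p-1}$, and let $e_t$ be a coordinate of $u_{t-j}$ for some $0\le j\le p$. Then $r_t$ is known at date $t-j-1$. Let $\sigma_t^2$ be the conditional variance of $e_t$ at that date. With sums starting at $2p+1$, put
$$m_t=\sum_{l\le t}r_le_l,\qquad N_t=I+\sum_{l\le t}r_lr_l'.$$
The conditional mean of $m_t'N_t^{-1}m_t$ is at most $m_{t-1}'N_{t-1}^{-1}m_{t-1}+\sigma_t^2r_t'N_t^{-1}r_t$. Moreover,
$$r_t'N_t^{-1}r_t=1-\frac{\det N_{t-1}}{\det N_t}\le\log\frac{\det N_t}{\det N_{t-1}}.$$
Summing gives
$$E\,m_T'N_T^{-1}m_T\le E\big[\max_t\sigma_t^2\cdot\log\det N_T\big].$$

Eighth moments give $\|\max_t\sigma_t^2\|_{L^2}\le CT^{1/4}$. Schur triangularization gives $\|A^j\|\le C(1+j)^{Kp}$ on $\mathcal B(M,0)$. Thus $E\operatorname{tr}N_T$ grows at most polynomially, and Jensen's inequality gives $\|\log\det N_T\|_{L^2}\le C\log T$. Consequently
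$$m_T'(I+R'R)^{-1}m_T=O_p(T^{1/4}\log T). \tag{B.2}$$

It remains to remove the identity matrix. Iterating the VAR gives
$$x_t=\bar\Psi z_t+A^px_{t-p},\qquad t\ge p, \tag{B.3}$$
where $\bar\Psi$ is block triangular with identity diagonal blocks. Both $\bar\Psi$ and its inverse are continuous in $\phi$, and hence bounded on $\mathcal B(M,0)$.

Let $Z_-$ and $R_-$ be $Z$ and $R$ lagged $p$ more periods. Then $R=Z_-\bar\Psi'+R_-(A^p)'$. For a unit vector $v$ and $b=\bar\Psi'v$,
$$\begin{aligned}|Rv|^2+\|A^p\|^2&\ge\min_\theta\big\{|Z_-b+R_-\theta|^2+|\theta|^2\big\}\\&=b'\big\{Z_-'Z_--Z_-'R_-(I+R_-'R_-)^{-1}R_-'Z_-\big\}b.\end{aligned}$$
By ergodicity, $Z_-'Z_-/T$ has a positive definite limit. The subtracted matrix is $o_p(T)$, by (B.2) at the shifted dates. Hence $R'R\succeq I$ with probability tending to one, uniformly. On that event $(R'R)^{-1}\preceq2(I+R'R)^{-1}$, and (B.2) proves the lemma. ∎

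### B.7. Lemma 4.2

The parameter spaces are compact, so it suffices to treat sequences $\phi_T\to\phi$.

*LS.* Let $\bar x_t$ be the stationary solution at $\phi$. Uniform geometric decay of the moving average coefficients gives
$$\|x_t-\bar x_t\|_{L^4}\le C|\phi_T-\phi|+C(1-\epsilon/2)^t.$$
Replacing $x_{t-1}$ by $\bar x_{t-1}$ changes the score $\sum_tx_{t-1}\otimes u_t$ by a martingale with variance $o(T)$. By Hölder's inequality, it changes the relevant second and fourth sample moments by $o_p(1)$. The ergodic theorem and the stationary martingale central limit theorem give both parts of Assumption 4.1. The sandwich matrix is continuous in $\phi$, and it is positive definite by the lower bound in Assumption 2.1.

*LA.* Put $\Phi=[\Phi_1,\dots,\Phi_p]$ and $\Sigma_u=Eu_tu_t'$. By (B.3), the partialled regressor matrix is $(I-P_R)Z\bar\Psi'$. Lemma A.3 and the Cauchy–Schwarz inequality give
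$$\begin{aligned}\sqrt T(\hat\Phi-\Phi)\bar\Psi&=\sqrt T\,U'(I-P_R)Z\,\{Z'(I-P_R)Z\}^{-1}\\&=T^{-1/2}U'Z\,(I_p\otimes\Sigma_u)^{-1}+o_p(1).\end{aligned}$$
The leading term does not depend on $\phi$. It is asymptotically normal, and the score covariance $E[z_{t-1}z_{t-1}'\otimes u_tu_t']$ is positive definite.

The squared Frobenius distances from $(I-P_R)Z$ to $Z$, and from the residual matrix to $U$, are $O_p(T^{1/4}\log T)$. The average fourth powers of the row differences are thus $O_p(T^{-1/2}\log^2T)$. Hölder's inequality and ergodicity give consistency of the Eicker–White matrix. Its limit depends on $\phi$ only through the continuous nonsingular matrix $\bar\Psi$. ∎

### B.8. Proposition 5.1

Use the coordinates $w=\sqrt T\,\hat\Omega^{-1/2}(a-\phi_0)$. Let $W=O_p(1)$ be the image of $\hat z$, and let $\tilde V$ be the image of $V_h$. Let $L$ be the complex kernel of the real matrix $J\hat\Omega^{1/2}$.

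By the holomorphic implicit function theorem, $V_h$ is locally a graph over its tangent space at $\phi_0$, with a second-order remainder. So for $r=o(\sqrt T)$, each point of $\tilde V$ or $L$ of norm at most $r$ lies within $O_p(r^2/\sqrt T)$ of the other set.

Both sets contain zero. Their points nearest to $W$ in $|\cdot|_{\lambda_T}$ therefore have Euclidean norm $O_p(\lambda_T^{-1/2})$. The two distances from $W$ thus differ by $O_p(\lambda_T^{-1}T^{-1/2})=o_p(1)$, and both are $O_p(1)$.

Let $\hat\Pi$ be the real projection on the row space of $J\hat\Omega^{1/2}$. The squared distance from $W$ to $L$ is
$$|\hat\Pi\operatorname{Re}W|^2+\lambda_T|\hat\Pi\eta|^2.$$
By the delta method, the first term is $W^{RC}+o_p(1)$. The projection $\hat\Pi$ converges to a nonrandom projection of rank $p$. The second term is therefore $\lambda\tilde\chi^2_p+o_p(1)$, with $\tilde\chi^2_p$ a function of $\eta$ alone. ∎

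### B.9. Proposition 5.2

By Lemma 4.2, $\|\hat\Omega\|=O_p(1)$ and $\hat z-\phi_T=O_p(T^{-1/2})$. With Euclidean distance in $\mathbb C^n$,
$$D_\lambda(V_h)^{1/2}\ge\big(\lambda/\|\hat\Omega\|\big)^{1/2}\big\{\sqrt T\operatorname{dist}(\phi_T,V_h)-O_p(1)\big\}.$$
It suffices to show that $\sqrt T\operatorname{dist}(\phi_T,V_{h_T})\to\infty$.

(i) The compact set $\mathcal B(M,\epsilon)$ has a complex neighbourhood of some radius $2r$ on which the spectral radius is at most $1-\epsilon/2$. There $\|A^h\|$ is bounded uniformly in $h$. By Cauchy's estimates, the $f_h$ have a common Lipschitz constant $C$ on balls of radius $r$ centred in $\mathcal B(M,\epsilon)$. Hence $\operatorname{dist}(\phi_T,V_h)\ge\min\{r,|f_h(\phi_T)|/C\}$.

(ii) The dominant eigenvalues $\mu_j$ and their loadings $b_j$ extend holomorphically to a small closed complex ball about $\phi$. Shrink the ball so that the $b_j$ remain linearly independent. Shrink it further so that, for some $0<\rho_1<\rho_2$, all $|\mu_j|\ge\rho_2$ and all other eigenvalues have modulus below $\rho_1$. The resolvent formula gives, uniformly on the ball,
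$$f_h(a)=\sum_j\mu_j(a)^hb_j(a)+O(\rho_1^h).$$
Linear independence implies $|f_h(a)|\ge C^{-1}\rho_2^h-C\rho_1^h$. This is positive for all $h$ beyond some $h_0$, so $V_h$ then misses the ball.

(iii) For $p=1$, $f_h$ is homogeneous and $V_h$ is a closed cone. Therefore $\operatorname{dist}(\tau_T\phi_*,V_h)=\tau_T\operatorname{dist}(\phi_*,V_h)$, and the last distance is positive. ∎

### B.10. Proposition 5.3

(i) If $\theta\in\mathcal C$, then $\theta=f(\hat z+v)$ for some $v$ with $|v|\le r:=\{c_\alpha(1,\lambda)/\lambda\}^{1/2}$. Taylor's formula gives
$$\operatorname{diam}\mathcal C\le2\sum_{j=1}^h\frac{r^j}{j!}\|\nabla^jf(\hat z)\|_F.$$
Distinct monomials in $G_I$ are orthogonal, so
$$E\big[\|\nabla^jf(\hat z)\|_F^2\mid\phi\big]=\sum_{l=0}^{h-j}\frac{2^l}{l!}\|\nabla^{j+l}f(\phi)\|_F^2.$$
Let $f_{(l)}$ be the Hermite component of $f$ of order $l$ under $N(\phi_0,I)$. For $j\ge1$,
$$E\|\nabla^jf(\phi)\|_F^2=\sum_{l=j}^h\frac{l!}{(l-j)!}Ef_{(l)}^2\le h!\,\sigma^2.$$
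Thus $E\operatorname{diam}\mathcal C\le C\sigma$, with $C$ free of $n$, $f$ and $\phi_0$. Markov's inequality gives (i).

(ii) Given $\hat\phi$, the parameter has law $N\big((\hat\phi+\phi_0)/2,\,I/2\big)$. Hence $s^2=\operatorname{Var}(f(\phi)\mid\hat\phi)$ is a nonnegative polynomial in the Gaussian vector $\hat\phi$, of degree at most $2h$. Conditional expectation multiplies the variance of $f_{(l)}$ by $2^{-l}$, so $Es^2\ge\sigma^2/2$. By (F3),
$$P(s^2\le\delta\sigma^2)\le C_h\delta^{1/(2h)},$$
where $C_h$ depends only on $h$.

Now condition on $\hat\phi$ and on any auxiliary randomization. Suppose $s^2>\delta\sigma^2$, and suppose the interval has midpoint $\theta$ and length at most $\delta\sigma$. The conditional $L^2$ norm of $f(\phi)-\theta$ is at least $s$. By (F3), the conditional coverage is at most $C_h\delta^{1/(2h)}$.

The probability that the interval both covers and has length at most $\delta\sigma$ is therefore at most $2C_h\delta^{1/(2h)}$. Choose $\delta$ to make this at most $\varepsilon$. Since total coverage is at least $1-\alpha$, (ii) follows. ∎
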